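# Beyond Collapsibility: Dimension-Free Estimation of Every Margin of a Gaussian Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network is estimation-collapsible onto a set of target variables when fitting and marginalizing commute. Inference on the targets is then unaffected by the size of the network. Graphical criteria decide when this happens, but give no guarantee when it fails. We prove that, in Gaussian networks, the size of the network is harmless for every target set. If each vertex has at most $d$ parents, the maximum likelihood fit from $n$ observations estimates the joint law of any $r$ variables with expected total variation error at most $C\sqrt{rd/n}$. The constant is absolute: it does not depend on the number of variables, even logarithmically, or on the depth, out-degrees or conditioning. The rate is minimax optimal for $r\ge d$. Without either the non-target variables or the graph, the optimal rate is $r/\sqrt n$, already for $d=2$. We also show that the worst-case relative spectral error has order $\sqrt{r/n}+(d/n)^2$, remove the second term by a simple correction, and obtain an efficiency expansion that is uniform in the dimension. The proofs rest on a moment inequality that is stable under Gaussian changes of measure.

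## 1 Introduction

A Bayesian network (BN) on a sparse *directed acyclic graph* (DAG) is fitted through small regressions, one per vertex. It can therefore be fitted when the number $p$ of variables far exceeds the number $n$ of observations. The scientific question usually concerns a much smaller set $R$ of $r$ targets. Their fitted distribution depends on the regressions upstream of them, and every one of those regressions is noisy.

*Estimation-collapsibility* identifies the cases in which this noise cancels exactly, so that the fitted margin equals the fit of a submodel on $R$. Wu, He and Guo [1], building on [2, 3], showed how to recognize these cases in linear time from the *completed partially directed acyclic graph* (CPDAG). Their characterization also shows that the property is restrictive: in some DAG of the Markov equivalence class, $R$ must contain all of its ancestors.

When collapsibility fails, there are two familiar options. Using the sample covariance of the targets costs about $r^2/\epsilon^2$ observations for total variation error $\epsilon$. Fitting the whole network, with at most $d$ parents per vertex, is known to succeed with about $pd/\epsilon^2$ observations [6]. The first option gives up the sparsity of the network, and the second guarantee is empty when $p\gg n$. This leaves the following question:

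*How accurate is the fitted margin of a high-dimensional Bayesian network when the network does not collapse?*

We answer it for Gaussian networks, with the following contributions:

- In Section 3.1, we prove that $O(rd/\epsilon^2)$ observations suffice for every margin of every network. This is the sample complexity of a sparse network with only $r$ vertices, although the margin itself may be dense.
- In Section 3.2, we prove a matching lower bound. We also show that the improvement over $r^2/\epsilon^2$ requires both the graph and the non-target variables (Table 1).
- In Section 3.3, we give a leverage-corrected fit. It attains the Cramér–Rao bound up to a vanishing additive error whenever $d=o(n)$. Maximum likelihood does so when $d=o(n^{3/4})$. Neither statement restricts $p$.
- In Section 4, an exactly solvable network shows that our conditions on $d$ have the right order.

| Information used | Observations for error $\epsilon$ | Source |
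|---|---|---|
| Graph and target variables | $\Theta(r^2/\epsilon^2)$ | Sample covariance; Theorem 3(2) |
| All variables, no graph | $\Theta(r^2/\epsilon^2)$ | Sample covariance; Theorem 3(3) |
| Graph and all variables | $\tilde O(pd/\epsilon^2)$ | [6] |
| Graph and all variables | $\Theta(rd/\epsilon^2)$ | Theorems 1 and 3(1) |

Table 1: Learning a margin in total variation, for $2\le d\le r$ and small $\epsilon$. The $\Theta$ entries are worst cases over all $p$.

## 2 Preliminaries and Related Works

Sections 2.1 and 2.2 fix the notation and the model. Section 2.3 reviews earlier guarantees. The standard probabilistic tools that we use are stated in Appendix A.

### 2.1 Terminologies and notation

Let $\vec G$ be a DAG on $V=\{1,\dots,p\}$, labelled in topological order. Vertex $v$ has parent set $\mathrm{pa}(v)$ of size $d_v\le d$, where $d\ge1$. The subgraph induced by $R$ is $\vec G_R$, and $r=|R|\ge 1$.

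We write $|x|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For a random matrix, $\|M\|_{{\rm op},q}$ is the $L^q$ norm of $\|M\|_{\rm op}$. Total variation distance is denoted by $\mathrm{TV}$. The letters $C$ and $c$ denote positive **absolute** constants that may change between occurrences.

### 2.2 Gaussian Bayesian networks and estimation-collapsibility

A law $P=N(0,\Sigma)$ is *compatible* with $\vec G$ if it is generated by
$$X_v=\beta_v^\top X_{\mathrm{pa}(v)}+\sigma_v\varepsilon_v,\qquad \varepsilon\sim N(0,I_p),$$
with arbitrary coefficients $\beta_v$ and arbitrary $\sigma_v>0$. We observe $n>d$ independent draws, which form the rows of a matrix $\mathbf X$.

The maximum likelihood estimate (MLE) $\hat P=N(0,\hat\Sigma)$ uses the least squares coefficients $\hat\beta_v$ and the variances $\mathrm{RSS}_v/n$, where $\mathrm{RSS}_v$ is the residual sum of squares at $v$. It depends on $\vec G$ only through its CPDAG. The true and fitted margins on $R$ are $P_R=N(0,\Sigma_R)$ and $\hat P_R=N(0,\hat\Sigma_R)$. Their relative error is
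$$\Delta_R=\Sigma_R^{-1/2}\hat\Sigma_R\Sigma_R^{-1/2}-I_r.$$
For a DAG $\vec H$ on $R$, let $\hat P_{\vec H}$ be its MLE computed from the target columns alone.

**Definition 1** ([2, 3]). The model is *estimation-collapsible onto $R$* if $\hat P_R=\hat P_{\vec G_R}$ whenever the estimates exist.

By [1, Theorem 1], this holds exactly when some DAG Markov equivalent to $\vec G$ has no edge from $V\setminus R$ into $R$.

**Example 1.** Take independent standard normal sources $\zeta_1,\dots,\zeta_s$ and running sums
$$T_{j,i}=T_{j,i-1}+a_{ji}\zeta_i+s^{-1/2}\varepsilon_{ji},\qquad 1\le i,j\le s,\quad T_{j,0}=0.$$
Let $R$ consist of the sources and the final sums, so that $d=2$, $r=2s$ and $p=s+s^2$. For $s\ge2$, the v-structure $T_{j,s-1}\to T_{j,s}\leftarrow\zeta_s$ rules out collapsibility. The margin is the law of $(\zeta,a\zeta+\eta)$, where $\eta\sim N(0,I_s)$ is independent of $\zeta$ and $a$ is an arbitrary $s\times s$ matrix.

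### 2.3 Existing guarantees for fitted margins

**2.3.1 Exact and asymptotic reductions.** Heng, Sun and Guo [4] and Deng et al. [5] use graphical convex hulls to find smallest collapsible sets containing the targets. Guo, Perković and Rotnitzky [9] characterize the variables that affect the efficiency bound for an interventional mean. Guo and Perković [8] prove an efficiency property of recursive least squares for total effects. These results are algebraic identities or limits for a fixed graph.

**2.3.2 High-dimensional bounds.** Rütimann and Bühlmann [7] prove entrywise consistency of the fitted precision matrix, assuming polynomial growth of $p$, sparse neighbourhoods and bounds on variances. The closest result to ours is due to Bhattacharyya et al. [6]. They learn the entire law by nodewise least squares from $\tilde O(pd/\epsilon^2)$ observations and prove a lower bound of order $pd/\epsilon^2$. Daskalakis, Kandiros and Yao [10] avoid condition-number assumptions in a different problem, that of recovering the graph under equal error variances. We know of no earlier bound for general fitted margins that is free of $p$.

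**2.3.3 Related techniques.** Expanding a sequential plug-in estimator as a martingale is familiar from the Aalen–Johansen estimator [11] and from off-policy evaluation [12]. Changing measure to prove weighted martingale inequalities is also classical [18]. The new ingredient here is a class of weights for which the resulting estimate can be iterated indefinitely.

## 3 Dimension-Free Estimation of Margins

Section 3.1 states the upper bounds, Section 3.2 the lower bounds, and Section 3.3 the results on efficiency. The proofs are in Appendices B and C.

### 3.1 Accuracy without collapsibility

**Theorem 1.** *For every $p$, every DAG with in-degrees at most $d$, every compatible Gaussian law, every $R\subseteq V$ and every $n>d$,*
$$\mathbb E\,\mathrm{TV}(\hat P_R,P_R)\le C\sqrt{\frac{rd}{n}}.$$
*If $n\ge Cd$, then also*
$$\mathbb E\,\mathrm{TV}(\hat P_R,P_R)\le C\left\{\sqrt{\frac{r\min(r,d)}{n}}+\sqrt r\,\frac{d^2}{n^2}\right\}.$$

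**Example 2.** In Example 1, both earlier guarantees ask for at least order $s^2/\epsilon^2$ observations. Theorem 1 shows that $O(s/\epsilon^2)$ suffice, although the margin has $s^2$ unknown regression coefficients.

The next result controls all linear combinations of the targets at once.

**Theorem 2.** *In the same setting, let $t\ge1$ and $n\ge C(d+r+t)$. With probability at least $1-e^{-t}$,*
$$\|\Delta_R\|_{\rm op}\le C\left\{\sqrt{\frac{r+t}{n}}+\frac{d^2}{n^2}\right\}.$$
*Moreover, $\mathbb E\|\Delta_R\|_{\rm op}\le C\{\sqrt{r/n}+d^2/n^2\}$, and the worst case over networks has this order.*

It follows that every correctly specified submodel is approximately collapsible, however large the surrounding network is.

**Corollary 1.** *Suppose that $P_R$ is compatible with a DAG $\vec H$ on $R$ with in-degrees at most $d'$, where $d\le d'<n$. Then*
$$\mathbb E\,\mathrm{TV}(\hat P_R,\hat P_{\vec H})\le C\sqrt{rd'/n}.$$

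Thus, if $P_R$ is compatible with $\vec G_R$, the two sides of Definition 1 differ by at most $C\sqrt{rd/n}$ on average. If it is not, they have different limits as $n\to\infty$.

The dimension enters only when many queries must be answered simultaneously. For $u<v$, the total effect $\tau_{uv}$ is the sum, over directed paths from $u$ to $v$, of the products of edge coefficients. Let $\hat\tau_{uv}$ be its fitted value.

**Corollary 2.** *If $p\ge2$ and $n\ge C(d+\log p)$, then with probability at least $1-1/p$,*
$$\frac{|\hat\Sigma_{uv}-\Sigma_{uv}|}{\sqrt{\Sigma_{uu}\Sigma_{vv}}}\le C\left\{\sqrt{\frac{\log p}{n}}+\frac{d^2}{n^2}\right\}\quad\text{for all }u,v,$$
$$|\hat\tau_{uv}-\tau_{uv}|\le C\sqrt{\frac{d+\log p}{n}}\;\frac{\mathrm{sd}(X_v\mid X_u,X_{\mathrm{pa}(u)})}{\sigma_u}\quad\text{for all }u<v.$$

**Remark 1.** Suppose that the CPDAG is learned, possibly from the same data, and is correct with probability $1-\delta$. Then Theorem 1 holds with $\delta$ added to the bound, and the tail bound of Theorem 2 holds with $\delta$ added to the failure probability.

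**Remark 2.** Since $p$ is unrestricted, some local design matrices may be nearly singular with probability close to one, so a union bound over vertices is unavailable. The regressions also share their data. Separating them by Hölder's inequality would raise the required moment at each layer of the graph. We instead bound each inverse design matrix using a mixture of Gaussian changes of measure. An estimate that holds under all such changes of measure then reproduces itself from one vertex to the next.

### 3.2 The cost of discarding the variables or the graph

**Theorem 3.** *Let $r\ge2$ and $d,n\ge1$. Call $\mathbb E\,\mathrm{TV}(\check P,P_R)$ the risk of an estimator $\check P$. In each statement below, $R$ is a suitable set of $r$ vertices.*

1. *There is a DAG with in-degrees at most $d$ on which every estimator has worst-case risk at least $c\min\{1,\sqrt{r\min(r,d)/n}\}$.*
2. *There is a DAG with in-degrees at most two on which every estimator that uses only the target columns has worst-case risk at least $c\min\{1,r/\sqrt n\}$.*
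3. *There is a $p=p(n,r)$ such that every estimator that uses all columns, but is not given the graph, has worst-case risk at least $c\min\{1,r/\sqrt n\}$ over networks on $p$ vertices with in-degrees at most two. This holds even if a topological order is given.*

Part (1) is essentially the lower bound of [6] applied to a network on $R$. We include it because one argument proves all three parts. Together with Theorem 1, it shows that the MLE is minimax rate-optimal for $r\ge d$.

The sample covariance of the targets has risk at most $Cr/\sqrt n$, so parts (2) and (3) are sharp. For $2\le d\le r$, discarding the other variables therefore costs a factor of order $r/d$ in worst-case sample size when the graph is known. When the graph is unknown, it costs only a constant factor.

### 3.3 A leverage-corrected fit and uniform efficiency

The term $d^2/n^2$ is a bias. At vertex $v$, noise in $\hat\beta_v$ inflates the fitted variance, while dividing $\mathrm{RSS}_v$ by $n$ deflates it. These effects cancel if the fitted covariance of the parents equals their sample covariance. Algorithm 1 restores the balance in general.

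> **Algorithm 1: Leverage-corrected fit**
>
> **Input:** a DAG in topological order and data $\mathbf X$.
> **Output:** a covariance matrix $\tilde\Sigma$ compatible with the DAG.
>
> For $v=1,\dots,p$:
> 1. Compute $\hat\beta_v$ and $\mathrm{RSS}_v$ by least squares.
> 2. Set $h_v=\mathrm{tr}\{(\mathbf X_{\mathrm{pa}(v)}^\top\mathbf X_{\mathrm{pa}(v)})^{-1}\tilde\Sigma_{\mathrm{pa}(v)}\}$.
> 3. Set $\tilde\sigma_v^2=\max(1-h_v,\tfrac12)\,\mathrm{RSS}_v/(n-d_v)$.
> 4. For $u<v$, set $\tilde\Sigma_{uv}=\tilde\Sigma_{vu}=\tilde\Sigma_{u,\mathrm{pa}(v)}\hat\beta_v$.
> 5. Set $\tilde\Sigma_{vv}=\hat\beta_v^\top\tilde\Sigma_{\mathrm{pa}(v)}\hat\beta_v+\tilde\sigma_v^2$.

The algorithm takes $O(pnd^2+p^2d)$ operations. The uncorrected margin $\hat\Sigma_R$ takes $O(pnd^2+pr(d+r))$ operations by back-substitution.

Consider the variance $\theta=a^\top\Sigma a$ of a nonzero linear combination. Covariances are obtained from such variances by polarization. Put $T=a^\top X/\sqrt\theta$ and $f_v=\mathbb E(T\varepsilon_v)$, and define
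$$\psi(X)=\sum_v\left\{f_v^2(\varepsilon_v^2-1)+2f_v\varepsilon_v\,\mathbb E(T\mid X_{\mathrm{pa}(v)})\right\},\qquad \nu=\mathbb E\psi^2.$$
The function $\psi$ is the projection of $T^2-1$ onto the scores of the model. Hence $\nu\theta^2/n$ is the Cramér–Rao bound for $\theta$, and $\nu\le2$. The sample second moment of $a^\top X$ has variance $2\theta^2/n$.

**Theorem 4.** *Let $n\ge Cd$.*

1. *The output of Algorithm 1 satisfies the upper bounds of Theorems 1 and 2 with the terms containing $d^2/n^2$ deleted.*
2. *The MLE satisfies*
$$\left\|\frac{a^\top\hat\Sigma a}{\theta}-1-\frac1n\sum_{i=1}^n\psi(X^{(i)})\right\|_2\le C\left(\frac{\sqrt d}{n}+\frac{d^2}{n^2}\right).$$
*The same holds for $\tilde\Sigma$ without the term $d^2/n^2$.*

Thus $\sqrt n$ times the relative root mean squared error is $\sqrt\nu+o(1)$, uniformly over networks of all sizes. This holds for Algorithm 1 when $d=o(n)$, and for the MLE when $d=o(n^{3/4})$.

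## 4 An Exactly Solvable Network

Consider the complete $d$-ary tree of height $\ell$, with all edges directed towards a single sink, and let $\Sigma=I$. Write $m_\ell$ for the expected MLE of the variance of the sink. The true value is one.

**Proposition 1.** *Let $d\ge2$ and $n\ge d+2$. Then $m_0=1$ and*
$$m_{\ell+1}=1-\frac dn+\frac{d(n-2)}{n(n-d-1)}\,m_\ell .$$
*Consequently,*
$$m_1-1=\frac{d(d-1)}{n(n-d-1)},\qquad
\lim_{\ell\to\infty}(m_\ell-1)=\begin{cases}\dfrac{d(d-1)}{(n-1)(n-2d)},&n>2d,\\[2mm]\infty,&n\le2d.\end{cases}$$
*If $n\le2d$, then for every $K>0$ some network with in-degrees at most $d$ has a vertex $v$ with $\hat\Sigma_{vv}\ge K\Sigma_{vv}$ with probability at least $0.99$.*

For example, with $d=10$ and $n=100$ the bias stays below $1.2\%$ at every height. With $n=15$ it grows exponentially in the height.

The formula for $m_1$ shows that the MLE needs $d=o(n^{3/4})$ for uniform efficiency. The last statement shows that the condition $n\ge Cd$ in Theorem 2 cannot be weakened to $n>d$, the condition for the MLE to exist.

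## 5 Conclusion

Exact collapsibility is a special property of a graph and a target set. In Gaussian networks, its main statistical benefit is available for all graphs and targets: a margin of size $r$ is learned as quickly as a sparse network with $r$ vertices. This gives a quantitative counterpart to the criterion of [1]. If that criterion holds, the other variables can be dropped without changing the fit. If it fails, their number does not harm the guarantee, and keeping them can reduce the required sample size by a factor of order $r/d$.

Our upper bounds assume a correctly specified graph and Gaussian errors. Theorem 3(3) shows that knowledge of the graph cannot simply be dropped. Theorem 1 also has no analogue for unrestricted discrete networks. A fixed circuit of fan-in two can look up an unknown binary table at a random address of $r-1$ bits, revealing one entry per observation, so learning the law of the address and output takes order $2^r$ observations. We leave open the case of linear networks with non-Gaussian errors, and whether $n\ge(2+\delta)d$ already guarantees stability for large $d$.

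## A Standard Tools

**(T1) Gaussian martingales.** Let $(\mathcal F_v)$ be a filtration. Let $z_v\sim N(0,I_n)$ be $\mathcal F_v$-measurable and independent of $\mathcal F_{v-1}$, and let $a_v$ be $\mathcal F_{v-1}$-measurable. For $q\ge2$,
$$\Big\|\sum_v a_v^\top z_v\Big\|_q\le C\sqrt q\,\Big(\sum_v\big\||a_v|\big\|_q^2\Big)^{1/2}.$$
To obtain this, view the $z_v$ as Brownian increments, apply the Burkholder–Davis–Gundy inequality with constant $O(\sqrt q)$ [13], and use Minkowski's inequality in $L^{q/2}$.

**(T2) Quadratic forms** [14]. For symmetric $H$ and $z\sim N(0,I_n)$, the variance of $z^\top Hz$ is $2\|H\|_F^2$. For $2\le q\le n$,
$$\|z^\top Hz-\mathrm{tr}H\|_q\le C\sqrt{qn}\,\|H\|_{\rm op}.$$

**(T3) Wishart matrices.** Let $S=Y^\top Y/n$, where $Y$ is an $n\times m$ standard Gaussian matrix. If $m\le n/2$ and $2\le q\le n/8$, then
$$\|S-I\|_{{\rm op},q}\le C\sqrt{(m+q)/n},\qquad \|S^{-1}\|_{{\rm op},q}\le C.$$
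The first bound is standard [14]. The second follows by integrating $\mathbb P(\|S^{-1}\|_{\rm op}>x)\le(4e^2/x)^{n/4}$ for $x\ge4e^2$, a consequence of [15, Proposition A.3].

**(T4) Nets** [14]. For a random symmetric $m\times m$ matrix $M$ and $q\ge m$, a $1/4$-net of size at most $9^m$ gives
$$\|M\|_{{\rm op},q}\le18\sup_{|x|=1}\|x^\top Mx\|_q.$$

**(T5) Total variation** [16, Theorem 1.1]. For positive definite $\Sigma_1,\Sigma_2$, put $\delta=\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}$. Then
$$\delta/100\le\mathrm{TV}\{N(0,\Sigma_1),N(0,\Sigma_2)\}\le3\delta/2.$$

## B Stability of the Fitted Network

Assume $d\le n/2$. We treat the MLE and Algorithm 1 together and write $\hat\Sigma$ for either output. Both use least squares coefficients and residual variances $\kappa_v\mathrm{RSS}_v$, where $0<\kappa_v\le2/n$ and $\kappa_v$ depends only on the first $v-1$ columns of the data.

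### B.1 Whitening

Write $X=L\varepsilon$ with $L$ lower triangular. Then $\mathbf X=ZL^\top$, where $Z$ has independent columns $z_1,\dots,z_p\sim N(0,I_n)$.

Let $U_v$ be a $p\times d_v$ matrix whose orthonormal columns span the rows of $L$ indexed by $\mathrm{pa}(v)$. These columns are supported on $\{1,\dots,v-1\}$. Put
$$Y_v=ZU_v,\quad W_v=Y_v^\top Y_v,\quad \Pi_v=I_n-Y_vW_v^{-1}Y_v^\top,\quad A=L^{-1}\hat\Sigma L^{-\top}.$$
Terms involving $U_v$ vanish if $d_v=0$. Least squares predictions are invariant under a change of basis of the regressors. Therefore, for $x\in\mathbb R^p$,
$$(\hat\beta_v-\beta_v)^\top(Lx)_{\mathrm{pa}(v)}=\sigma_vz_v^\top Y_vW_v^{-1}U_v^\top x,\qquad \mathrm{RSS}_v=\sigma_v^2|\Pi_vz_v|^2.$$

Take independent $g_1,\dots,g_p\sim N(0,I_n)$, independent of $Z$. Given $Z$, draw $\hat X$ from the fitted network, using $\sigma_v\sqrt{\kappa_v}\,g_v^\top\Pi_vz_v$ as the noise at $v$. Then $\xi=L^{-1}\hat X$ has conditional law $N(0,A)$. Since $\xi_v=(\hat X_v-\beta_v^\top\hat X_{\mathrm{pa}(v)})/\sigma_v$, we have
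$$\xi_v=\mu_v^\top z_v,\qquad \mu_v=Y_vW_v^{-1}U_v^\top\xi+\sqrt{\kappa_v}\,\Pi_vg_v.\tag{B.1}$$
With $\mathcal F_v=\sigma(g_1,\dots,g_p,z_1,\dots,z_v)$, the vector $\mu_v$ is $\mathcal F_{v-1}$-measurable.

### B.2 Gaussian weights

**Definition B.1.** A *Gaussian weight* is a square-integrable random variable
$$w=b\exp\{-\tfrac12\mathrm{tr}(ZBZ^\top)\},$$
where $b>0$ and $B$ is a deterministic symmetric matrix. Square integrability is equivalent to $I+2B\succ0$. For $k\ge2$ and a random variable $J$, set
$$[J]_k=\sup_w\left(\frac{\mathbb E(|J|^kw)}{\|w\|_2}\right)^{1/k},$$
where the supremum is over Gaussian weights. As a supremum of seminorms, $[\cdot]_k$ satisfies the triangle inequality.

Let $Q_w$ and $Q'_w$ be the probability measures with densities proportional to $w$ and $w^2$. Under these measures, the rows of $Z$ are independent centred Gaussians with respective covariances
$$\Omega_w=(I+B)^{-1},\qquad \Omega'_w=(I+2B)^{-1}.$$
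The $g_v$ keep their law and remain independent of $Z$. Since $I+B\succ I/2$ and $I+2B\preceq2(I+B)$,
$$\Omega_w\prec2I,\qquad \Omega_w\preceq2\Omega'_w.\tag{B.2}$$
Margins of Gaussian laws are Gaussian, so $\mathbb E(w\mid\mathcal F_u)$ is again a Gaussian weight.

We also use the following Gaussian integral. The likelihood ratio of $N(y,\gamma I_n)$ to $N(0,I_n)$ has second moment
$$\{\gamma(2-\gamma)\}^{-n/2}\exp\{|y|^2/(2-\gamma)\}\tag{B.3}$$
under the latter law if $0<\gamma<2$. The second moment is infinite if $\gamma\ge2$.

The first lemma bounds a linear combination of the $\xi_u$ by its variance under the *tilted* measure.

**Lemma B.1.** *Let $2\le k\le n/8$ and $f\in\mathbb R^p$. Suppose that $[|\mu_u|]_k\le K$ whenever $f_u\ne0$. Then every Gaussian weight $w$ satisfies*
$$\mathbb E(|f^\top\xi|^kw)\le(CK^2k\,f^\top\Omega_wf)^{k/2}\|w\|_2.$$

*Proof.* Assume $f\ne0$, normalize $\mathbb Ew=1$, and put
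$$Q=Q_w,\qquad w_u=\mathbb E(w\mid\mathcal F_u),\qquad \rho_u=\|w_u\|_2^{1/k},\qquad \omega=f^\top\Omega_wf.$$
Then $1=\rho_0\le\dots\le\rho_p$. Gaussian regression under $Q$ gives
$$z_u=Z\alpha_u+\sqrt{\gamma_u}\,\tilde z_u.$$
Here $\alpha_u$ is deterministic and supported on $\{1,\dots,u-1\}$, we have $0<\gamma_u<2$, and $\tilde z_u\sim N(0,I_n)$ is independent of $\mathcal F_{u-1}$. Hence
$$f^\top\xi=\sum_uf_u\sqrt{\gamma_u}\,\mu_u^\top\tilde z_u+\sum_uf_u\,\mu_u^\top Z\alpha_u.\tag{B.4}$$

*Step 1: the martingale.* If $f_u\neq0$, then $\mathbb E_Q|\mu_u|^k=\mathbb E(|\mu_u|^kw_{u-1})\le(K\rho_{u-1})^k$. By (T1) and $\rho_{u-1}\le\rho_p$, the first sum in (B.4) has $L^k(Q)$ norm at most
$$CK\sqrt k\,\Big(\rho_p\sum_uf_u^2\rho_{u-1}\Big)^{1/2}.\tag{B.5}$$

*Step 2: the drift.* Consider $u$ with $f_u\neq 0$ and $\alpha_u\ne0$, and put $s_u=\alpha_u^\top\Omega'_{w_{u-1}}\alpha_u$. Let $\mathbb E'$ denote expectation under $Q'_{w_{u-1}}$. Under this measure, $|Z\alpha_u|^2\sim s_u\chi_n^2$. By (B.3) and Jensen's inequality,
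$$\frac{\|w_u\|_2^2}{\|w_{u-1}\|_2^2}\ge\mathbb E'e^{|Z\alpha_u|^2/2}\ge e^{ns_u/2}.$$
Thus
$$ns_u\le4k\log(\rho_u/\rho_{u-1}).\tag{B.6}$$

Define $w^*=w_{u-1}\exp\{k|Z\alpha_u|^2/(2ns_u)\}$. Then
$$\|w^*\|_2=\|w_{u-1}\|_2(1-2k/n)^{-n/4}\le e^k\rho_{u-1}^k,$$
so $w^*$ is a Gaussian weight. The inequality $x\le e^{x-1}$ gives $|Z\alpha_u|^kw_{u-1}\le(ns_u/e)^{k/2}w^*$. Applying the hypothesis to $w^*$ yields
$$\mathbb E_Q|\mu_u^\top Z\alpha_u|^k\le(K\rho_{u-1})^k(ens_u)^{k/2}.$$
By (B.6), the second sum in (B.4) therefore has $L^k(Q)$ norm at most
$$CK\sqrt k\sum_u|f_u|\rho_{u-1}\sqrt{\log(\rho_u/\rho_{u-1})}.$$
We have $\rho_{u-1}\log(\rho_u/\rho_{u-1})\le\rho_u-\rho_{u-1}$. Cauchy–Schwarz and telescoping bound this expression by (B.5) as well.

*Step 3: a Hardy-type inequality.* Put $t_u=\sum_{v\ge u}f_v^2$, and consider $u$ with $t_u>0$. Given $\mathcal F_{u-1}$, the vector $Zf$ is Gaussian with covariance $t_uI_n$ under the original measure. Under $Q$, it is conditionally Gaussian with covariance $t'_uI_n$ for some $0<t'_u\le\omega$.

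Passing to a statistic cannot increase the second moment of a likelihood ratio. So (B.3), with $\gamma=t'_u/t_u$, gives
$$\mathbb E\{(w/w_{u-1})^2\mid\mathcal F_{u-1}\}\ge\{t_u/(2\omega)\}^{n/2}.$$
Multiply by $w_{u-1}^2$ and take expectations. Since $\rho_{u-1}\le\rho_p$ and $n/(4k)\ge2$, we obtain
$$\rho_{u-1}/\rho_p\le\min\{1,(2\omega/t_u)^2\}.$$
The right side is nonincreasing in $t_u$, and $f_u^2=t_u-t_{u+1}$. Hence
$$\sum_uf_u^2\rho_{u-1}\le\rho_p\int_0^\infty\min\{1,(2\omega/t)^2\}\,dt=4\omega\rho_p.$$
Substitution in (B.5) gives $\|f^\top\xi\|_{L^k(Q)}\le CK\sqrt{k\omega}\,\rho_p$, which is the claim. ∎

The second lemma uses this bound to control an inverse design matrix without raising the moment order.

**Lemma B.2.** *Let $2\le k\le n/8$, and let $U$ be a deterministic $p\times m$ matrix of rank $m$, with $1\le m\le k$. Suppose that*
$$\mathbb E(|f^\top\xi|^kw)\le(K^2k\,f^\top\Omega_wf)^{k/2}\|w\|_2$$
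*for every $f$ in the column space of $U$ and every Gaussian weight $w$. Put $W=U^\top Z^\top ZU$ and $J=(\xi^\top UW^{-1}U^\top\xi)^{1/2}$. Then $[J]_k\le CK\sqrt{k/n}$.*

*Proof.* Fix $w$. Since $J$ depends only on the column space of $U$, we may assume $U^\top\Omega'_wU=I_m$. Then $ZU$ is a standard Gaussian matrix under $Q'_w$.

Let $M_k$ be the $k$th absolute moment of $N(0,1)$, so that $M_k\ge(ck)^{k/2}$. Integration against the density of $N(0,W^{-1})$ gives
$$M_kJ^k=(2\pi)^{-m/2}(\det W)^{1/2}\int_{\mathbb R^m}|x^\top U^\top\xi|^ke^{-x^\top Wx/2}\,dx.$$
Since $\det(W/n)\le e^{\mathrm{tr}W/n}$,
$$M_kJ^k\le\Big(\frac n{2\pi}\Big)^{m/2}\int|x^\top U^\top\xi|^k\phi_x\,dx,\qquad \phi_x=\exp\Big(\frac{\mathrm{tr}W}{2n}-\frac{x^\top Wx}{2}\Big).\tag{B.7}$$

Put $G_x=(1-2/n)I_m+2xx^\top$. Gaussian integration under $Q'_w$ shows that
$$\|w\phi_x\|_2=\|w\|_2(\det G_x)^{-n/4}\le\|w\|_2\,e^m(1+2|x|^2)^{-n/4}.$$
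Thus $w\phi_x$ is a Gaussian weight. Under $Q'_{w\phi_x}$, the rows of $ZU$ have covariance $G_x^{-1}\preceq2I$. By (B.2), $x^\top U^\top\Omega_{w\phi_x}Ux\le4|x|^2$.

Multiply (B.7) by $w$, take expectations, and apply the hypothesis to each weight $w\phi_x$. This gives
$$M_k\,\mathbb E(J^kw)\le\|w\|_2\,e^m(4K^2k)^{k/2}\Big(\frac n{2\pi}\Big)^{m/2}\int|x|^k(1+2|x|^2)^{-n/4}\,dx.$$
With $b=(k+m)/2\le k$, polar coordinates evaluate the integral as
$$\pi^{m/2}2^{-b}\,\frac{\Gamma(b)}{\Gamma(m/2)}\,\frac{\Gamma(n/4-b)}{\Gamma(n/4)}\le\pi^{m/2}k^{k/2}(8/n)^b.$$
The inequality uses $(\log\Gamma)'(y)\le\log y$ for $y>0$, $(\log\Gamma)'(y)\ge\log(y-1)$ for $y>1$, and $n/4-b-1\ge n/16$. Consequently,
$$M_k\,\mathbb E(J^kw)\le\|w\|_2(2e)^m(4K^2k)^{k/2}(8k/n)^{k/2}.$$
Taking $k$th roots and using $m\le k$ completes the proof. ∎

### B.3 The stability bound

**Proposition B.1.** *There is an absolute $c_0>0$ with the following property. If $d\le c_0n$, and $F,F'$ are deterministic matrices with $p$ rows, at most $c_0n$ columns and spectral norm at most one, then*
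$$\|F^\top AF'\|_{{\rm op},\,c_0n}\le C.$$

*Proof.* Put $k=2c_0n$ with $c_0\le1/16$, so that $\max(2,d)\le k\le n/8$. We show by induction that $[|\mu_v|]_k\le4$ for all $v$.

By (B.1),
$$|\mu_v|\le(\xi^\top U_vW_v^{-1}U_v^\top\xi)^{1/2}+\sqrt{2/n}\,|g_v|.$$
The vector $g_v$ is independent of every weight, and $\mathbb Ew\le\|w\|_2$. So the second term has $[\cdot]_k$ norm at most $\sqrt{2(n+k)/n}\le2$.

The columns of $U_v$ involve only earlier vertices. The induction hypothesis and Lemmas B.1 and B.2 bound the $[\cdot]_k$ norm of the first term by $C\sqrt{k/n}$. This is at most $2$ if $c_0$ is small enough, which closes the induction.

Lemma B.1 with $w=1$ now gives $\mathbb E|f^\top\xi|^k\le(Ck|f|^2)^{k/2}$ for every $f$. Given $Z$, the vector $\xi$ is $N(0,A)$, so the left side equals $M_k\,\mathbb E(f^\top Af)^{k/2}$. Hence $\|f^\top Af\|_{k/2}\le C|f|^2$. Apply (T4), together with the inequality
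$$\|F^\top AF'\|_{\rm op}^2\le\|F^\top AF\|_{\rm op}\|F'^\top AF'\|_{\rm op},$$
which holds because $A\succeq0$. ∎

## C Technical Proofs of the Main Results

In the proofs of the upper bounds, $d$, $r$ and the moment orders $q\ge2$ are at most $cn$. We decrease $c$ finitely many times so that Hölder's inequality can be combined with Proposition B.1 and (T3).

### A martingale expansion

Put $D=A-I$, $A_v=U_v^\top AU_v$ and $S_v=W_v/n$. Define
$$H_v=Y_vW_v^{-1}A_vW_v^{-1}Y_v^\top+\kappa_v\Pi_v,\qquad h_v=\mathrm{tr}(W_v^{-1}A_v),\qquad b_v=\mathrm{tr}H_v-1.$$
These are functions of $z_1,\dots,z_{v-1}$. For Algorithm 1, $h_v$ agrees with the quantity in its second step, by a change of basis. Since $\mathrm{tr}H_v=h_v+\kappa_v(n-d_v)$,
$$b_v=h_v-d_v/n\ \ \text{for the MLE},\qquad b_v=(h_v-\tfrac12)_+\ \ \text{for Algorithm 1}.$$

Let $F$ have rows $f_v^\top$, and let $F_{<v}$ be $F$ with rows $v,\dots,p$ set to zero. Taking covariances in (B.1) conditionally on $Z$ gives
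$$A_{vv}=z_v^\top H_vz_v,\qquad y_v:=F_{<v}^\top Ae_v=F_{<v}^\top AU_vW_v^{-1}Y_v^\top z_v,$$
where $e_v$ is the $v$th coordinate vector. The matrix multiplying $z_v$ in $y_v$ is $\mathcal F_{v-1}$-measurable. Therefore
$$F^\top DF=M+M^\top+\sum_vD_{vv}f_vf_v^\top,\qquad M=\sum_vy_vf_v^\top,\tag{C.1}$$
and the summands of $M$ are martingale differences.

**Lemma C.1.** *For both estimators and every unit vector $f$,*
$$\|f^\top Df\|_q\le C\sqrt{q/n}+\max_v\|b_v\|_q.$$
*For the MLE, $\|b_v\|_q\le C(d/n)(\sqrt{q/n}+d/n)$. For Algorithm 1, $\|b_v\|_q\le Cq/n$.*

*Proof.* Take $F=f$ in (C.1). The vector multiplying $z_v$ in $y_v$ has length at most $\|W_v^{-1}\|_{\rm op}^{1/2}|U_v^\top Af_{<v}|$. Its $L^q$ norm is at most $C/\sqrt n$ by Proposition B.1 and (T3). Thus (T1) gives $\|M\|_q\le C\sqrt{q/n}$.

The same two results give
$$\|H_v\|_{{\rm op},q}\le C/n,\qquad \|h_v\|_q\le Cd/n.\tag{C.2}$$
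Applying (T2) conditionally yields $\|D_{vv}-b_v\|_q\le C\sqrt{q/n}$. Since $\sum_vf_v^2=1$, the first assertion follows.

For either estimator, $|b_v|\le h_v+d/n$. We therefore have the preliminary bound
$$\|f^\top Df\|_q\le C(\sqrt{q/n}+d/n).\tag{C.3}$$
By (T4) at order $q+d+1$, every $F$ with at most $d+1$ orthonormal columns satisfies
$$\|F^\top DF\|_{{\rm op},q}\le C\sqrt{(q+d)/n}.\tag{C.4}$$

For the MLE, write
$$nb_v=\mathrm{tr}(A_v-S_v)+\mathrm{tr}\{S_v^{-1}(I-S_v)(A_v-S_v)\}.$$
Apply (C.3), and (T3) with $m=1$, to each diagonal entry. The first trace then has $L^q$ norm at most $Cd(\sqrt{q/n}+d/n)$. By (C.4) and (T3), the second has norm at most $Cd(q+d)/n$. This proves the bound for the MLE.

For Algorithm 1, choose an order $q_*=cn$ at which (C.2) holds. For $d/n$ small enough, $\|2h_v\|_{q_*}\le1/e$. If $q\le q_*$, then $b_v\le(2h_v)^{q_*/q}$, so $\|b_v\|_q\le e^{-q_*/q}\le Cq/n$. ∎

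### Proof of Theorems 1, 2 and 4(1)

Let $L_{R,\cdot}$ denote the rows of $L$ indexed by $R$, and take $F=L_{R,\cdot}^\top\Sigma_R^{-1/2}$. Then $F^\top F=I_r$ and $\Delta_R=F^\top DF$.

*Total variation.* Since $\mathrm{TV}\le1$, the claims are trivial unless $n\ge C(r+d)$. The matrix $F_{<v}^\top AU_v$ has rank at most $\min(r,d)$. By Proposition B.1 and (T3),
$$\mathbb E|y_v|^2=\mathbb E\|F_{<v}^\top AU_vW_v^{-1/2}\|_F^2\le C\min(r,d)/n.$$
Martingale differences are orthogonal, and $\sum_v|f_v|^2=r$. Hence
$$\mathbb E\|M\|_F^2=\sum_v|f_v|^2\,\mathbb E|y_v|^2\le Cr\min(r,d)/n.$$
For the diagonal part of (C.1), $\|F\|_{\rm op}=1$ and Lemma C.1 with $f=e_v$ give
$$\mathbb E\|F^\top\mathrm{diag}(D_{vv})F\|_F^2\le\sum_v|f_v|^2\,\mathbb ED_{vv}^2\le Cr\Big(\frac1n+\frac{d^4}{n^4}\Big).$$
Now (T5) proves the second bound of Theorem 1. The first follows because $d^2/n^2\le\sqrt{d/n}$.

*Spectral norm.* Lemma C.1 and (T4), with $q=r+t$, give
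$$\|\Delta_R\|_{{\rm op},q}\le C\{\sqrt{(r+t)/n}+d^2/n^2\}.$$
Markov's inequality gives the tail bound, and $t=1$ gives the bound in expectation. For Algorithm 1, Lemma C.1 contributes no term $d^2/n^2$ in either calculation. This proves Theorem 4(1).

*Sharpness in Theorem 2.* Take $\Sigma=I$, and let $R$ consist of vertex $1$ and $r-1$ vertices whose only parent is $1$. The first row of $\Delta_R$ is
$$(|z_1|^2/n-1,\ z_1^\top z_2/n,\ \dots,\ z_1^\top z_r/n).$$
Its expected length is at least $c\sqrt{r/n}$. For $d\ge2$, the tree of height one in Proposition 1, padded with isolated targets, has expected error at least $d^2/(2n^2)$. For $d=1$, the term $d^2/n^2$ is dominated by $\sqrt{r/n}$. ∎

### Proof of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 to $\vec G$ and to $\vec H$, and use the triangle inequality.

For Corollary 2, apply Theorem 2 with $t=4\log p$ to all sets $\{u,v\}$ and $\mathrm{pa}(u)\cup\{u,v\}$, and take a union bound. The first family gives the covariance bound.

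In both the true and the fitted network, the total effect is the coefficient of $X_u$ in the regression of $X_v$ on $X_u$ and $X_{\mathrm{pa}(u)}$ [19]. Whiten these variables by the true Cholesky factor, in the order $\mathrm{pa}(u),u,v$. Their fitted covariance becomes $I+E$, where $\|E\|_{\rm op}\le C\sqrt{(d+\log p)/n}\le1/2$.

The fitted regression of the last whitened coordinate on the others has coefficient vector $(I+E_{11})^{-1}E_{12}$, of length at most $2\|E\|_{\rm op}$. Only the last whitened regressor involves $X_u$, and it does so with coefficient $1/\sigma_u$. Multiplying by the residual standard deviation of $X_v$ proves the claim. ∎

### Proof of Theorem 3

Let $s=\lfloor r/2\rfloor$. If $r$ is odd, add one isolated standard normal target throughout. For an $s\times s$ matrix $a$, let $P_a$ be the law of $(\zeta,a\zeta+\eta)$, where $\zeta,\eta\sim N(0,I_s)$ are independent. Then
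$$\mathrm{KL}(P_a,P_{a'})=\tfrac12\|a-a'\|_F^2,\qquad \mathrm{TV}(P_a,P_{a'})\ge\tfrac1{100}\min\{1,\|a-a'\|_F\}.$$
For the second bound, the map $(\zeta,y)\mapsto(\zeta,y-a'\zeta)$ sends the pair to $(P_{a-a'},P_0)$, and (T5) applies.

Suppose that $m$ entries of $a$ are free and the others are zero. Put $\delta^2=\min\{1,m/(16n)\}$. By comparing volumes, the ball of radius $\delta$ contains a set $\mathcal A$ of at least $4^m$ matrices at mutual distances at least $\delta/4$.

Consider any data laws indexed by $\mathcal A$ whose pairwise divergences are at most $n\|a-a'\|_F^2\le m/4$. By Fano's inequality [17], every test has average error probability at least
$$1-\frac{m/4+\log2}{m\log4}>\frac14.$$
The laws $P_a$ are $\delta/400$-separated. So, for $a$ uniform on $\mathcal A$, every estimator satisfies
$$\mathbb E\,\mathrm{TV}(\check P,P_a)\ge c\min\{1,\sqrt{m/n}\}.\tag{C.5}$$

(1) Use a bipartite DAG on $R$ in which each of the $s$ responses has $\min(s,d)$ parents. Apply (C.5) with $m=s\min(s,d)$.

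(2) Use Example 1 and apply (C.5) with $m=s^2$.

(3) Take $m=s^2$ and a large integer $N$. For $j\le s$ and $l\le N$, choose independent indices $I_{jl}$ uniformly from $\{1,\dots,s\}$. They are chosen once and determine the graph. Introduce vertices
$$T_{jl}=\frac{s\,a_{j,I_{jl}}}{\sqrt N}\,\zeta_{I_{jl}}+\frac{\varepsilon_{jl}}{\sqrt2},\qquad
B_{jl}=B_{j,l-1}+\frac{T_{jl}}{\sqrt N}+\frac{\varepsilon'_{jl}}{\sqrt{2N}},\qquad B_{j0}=0,$$
with independent standard normal noises. These networks have in-degrees at most two and a common topological order.

The targets $(\zeta,B_{1N},\dots,B_{sN})$ have law $P_{a^I}$, where
$$a^I_{ji}=s\,a_{ji}\,\#\{l:I_{jl}=i\}/N.$$
By the law of large numbers, $\mathbb E\,\mathrm{TV}(P_{a^I},P_a)\to0$ as $N\to\infty$.

Define a comparison model by replacing the conditional mean of $T_{jl}$ with $(a\zeta)_j/\sqrt N$. Its $n$-sample divergences equal $n\|a-a'\|_F^2$, so (C.5) holds for it.

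Fix $a$, condition on the source data, and average over the indices. The $sN$ data columns of the $T_{jl}$ are then independent. After centring and scaling by the comparison law, each is a uniform mixture of laws $N(x_i/\sqrt N,I_n)$, $i\le s$. The vectors $x_i$ do not depend on $N$ and sum to zero. The $\chi^2$ divergence of this mixture from $N(0,I_n)$ is
$$s^{-2}\sum_{i,i'}\exp(x_i^\top x_{i'}/N)-1=O(N^{-2}).$$
The total conditional Kullback–Leibler divergence is therefore $O(1/N)$. The remaining columns are generated from these by the same rule in both models.

By Pinsker's inequality and bounded convergence, the total variation distance between the two data laws tends to zero. The set $\mathcal A$ is finite and the loss is bounded. Hence, for large $N$, every estimator has average risk at least half the bound in (C.5). ∎

### Proof of Theorem 4(2)

Let $f=L^\top a/\sqrt\theta$. Then $|f|=1$, $T=f^\top\varepsilon$, and $\mathbb E(T\mid X_{\mathrm{pa}(v)})=f^\top U_vU_v^\top\varepsilon$.

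The scores are spanned by the variables $\varepsilon_v^2-1$ and the entries of $\varepsilon_vU_v^\top\varepsilon$. Their span contains $\psi$ and is orthogonal to
$$T^2-1-\psi=2\sum_vf_v\varepsilon_v(f_{<v}-U_vU_v^\top f)^\top\varepsilon.$$
This verifies the description of $\psi$ in Section 3.3.

By (C.1), the remainder in the theorem equals
$$\frac2n\sum_vf_v\,x_v^\top S_v^{-1}Y_v^\top z_v+\sum_vf_v^2(z_v^\top K_vz_v-\mathrm{tr}K_v)+\sum_vf_v^2b_v,$$
where
$$x_v=U_v^\top Df_{<v}-(S_v-I)U_v^\top f,$$
$$K_v=H_v-I_n/n=Y_vW_v^{-1}(A_v-S_v)W_v^{-1}Y_v^\top+(\kappa_v-1/n)\Pi_v.$$

Apply (C.4) to an orthonormal basis of the span of $U_v$ and $f_{<v}$. Together with (T3), it gives $\||x_v|\|_4\le C\sqrt{d/n}$. The first sum is a martingale, so its second moment is
$$\frac4n\sum_vf_v^2\,\mathbb E(x_v^\top S_v^{-1}x_v)\le Cd/n^2.$$

The first term of $K_v$ has rank at most $d$, and its spectral norm is at most $C/n$ in $L^2$. The second term vanishes for the MLE. For Algorithm 1, $|\kappa_v-1/n|\le2|h_v-d_v/n|/n$. By (C.2), both estimators therefore satisfy
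$$\mathbb E\|K_v\|_F^2\le C(d/n^2+d^2/n^3)\le Cd/n^2.$$
By (T2), the second sum has $L^2$ norm at most $C\sqrt d/n$.

Finally, Lemma C.1 bounds the $L^2$ norm of the third sum by $C(dn^{-3/2}+d^2/n^2)$ for the MLE and by $C/n$ for Algorithm 1. Since $dn^{-3/2}\le\sqrt d/n$, the theorem follows. ∎

### Proof of Proposition 1

Here $\mathbf X=Z$. Let $v$ have height $\ell+1$ and parents $u_1,\dots,u_d$, and take their coordinate vectors as the columns of $U_v$. The parents have disjoint ancestor sets, so $A_v$ is diagonal, with entries $z_{u_j}^\top H_{u_j}z_{u_j}$.

Each $H_{u_j}$ depends only on the columns of the proper ancestors of $u_j$. It is therefore independent of $z_{u_1},\dots,z_{u_d}$. Its law is invariant under orthogonal conjugation and its expected trace is $m_\ell$, so $\mathbb EH_{u_j}=(m_\ell/n)I_n$. It follows that
$$m_{\ell+1}=1-\frac dn+\mathbb Eh_v=1-\frac dn+\frac{m_\ell}{n}\sum_{j=1}^d\mathbb E\{|z_{u_j}|^2(W_v^{-1})_{jj}\}.$$
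Projecting $z_{u_j}$ onto the other $d-1$ columns shows that the variable in braces has the law of $1+\chi^2_{d-1}/\chi^2_{n-d+1}$, with independent numerator and denominator. Its mean is $(n-2)/(n-d-1)$. This proves the recurrence. The formula for $m_1$ is immediate, and the limit follows from
$$1-\frac{d(n-2)}{n(n-d-1)}=\frac{(n-1)(n-2d)}{n(n-d-1)}.$$

If $n\le2d$, choose $\ell$ with $m_\ell>2K$ and take $N$ disjoint copies of the tree. For the sum of their sinks, the ratio of fitted to true variance is an average of $N$ independent, identically distributed variables with mean $m_\ell$. For large $N$, it exceeds $2K$ with probability at least $0.995$.

Append vertices that accumulate this sum two terms at a time, each with noise variance $\delta^2$. As $\delta\to0$ with the standardized noises fixed, their fitted coefficients tend almost surely to one and their residual variances to zero. The variance ratio at the last vertex thus tends to the ratio for the sum. Taking $\delta$ small proves the final statement. ∎
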